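\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Equivalence of Open-loop and Weak Closed-loop Solvability for Finite-horizon Discrete-time Stochastic LQ Control: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the finite-horizon discrete-time stochastic linear-quadratic (LQ) problem with deterministic matrices, indefinite weights and square-integrable random inhomogeneous terms. We give a short, self-contained proof of the theorem of Sun, Wu and Li that open-loop and weak closed-loop solvability are equivalent. First, completing the square in the problem with control penalty $\ep\|u\|^2$ gives an inequality for every optimal control of the original problem. Second, the penalized feedback is rational in $\ep$. For an open-loop solvable problem, the inequality shows that the constant term of this feedback at $\ep=0$ is an optimal feedback on the whole horizon. The constant term equals the limit used by Sun, Wu and Li whenever that limit exists. Finally, an example shows that the limit need not exist, so this part of their statement requires the correction made here.
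\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) control goes back to Kalman \cite{Kalman} for deterministic systems and to Wonham \cite{Wonham} for stochastic ones. Chen, Li and Zhou \cite{CLZ} found that a stochastic problem can have a minimizer even when the control weight is indefinite. For such problems in continuous time, an optimal control may exist although no square-integrable optimal feedback does \cite{SLY}. Wang, Sun and Yong \cite{WSY} recovered a feedback representation by adding $\ep\|u\|^2$ to the cost and letting $\ep\to0$ in the optimal feedback $(K^\ep,v^\ep)$. The limit may be singular at the terminal time, and is called a weak closed-loop strategy.

In discrete time, Ait Rami, Chen and Zhou \cite{ACZ} treated indefinite problems through a Riccati equation containing a Moore--Penrose inverse. Ni, Yiu, Zhang and Zhang \cite[Section 4]{NYZZ} characterized solvability at a fixed initial pair for homogeneous problems without cross terms. In that setting their results already show that solvability yields an optimal feedback, namely the Moore--Penrose one. This feedback generally differs from the one selected by the penalty (see Section~\ref{sec:ex}). Song and Liu \cite{SL} used the penalty to characterize open-loop solvability of discrete-time mean-field problems.

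Sun, Wu and Li \cite{SWL} carried the approach of \cite{WSY} over to discrete time. Their main result, \cite[Theorem 5]{SWL}, makes two assertions for a problem with horizon $N$.
\begin{itemize}
\item[(A)] If the problem is open-loop solvable, the limits of $(K^\ep_t,v^\ep_t)$, $t\le N-2$, give an optimal weak closed-loop strategy.
\item[(B)] Open-loop solvability and weak closed-loop solvability are equivalent.
\end{itemize}
Their argument uses a maximum principle, forward-backward equations, weak compactness, a passage from weak to strong convergence, and separate Cauchy estimates for $K^\ep$ and $v^\ep$.

Open-loop solvability refers to every initial time in \cite{WSY}, but only to the initial time $0$ in \cite{SWL}. Under the latter definition the limits in (A) need not exist.

\begin{example}\label{ex:small}
Take $N=3$, the scalar system $x_{t+1}=0$, and the cost $J(x_0,u)=2\E(u_1x_1)$. Since $x_1=0$, every control is optimal for every $x_0$. The penalized feedback at time $1=N-2$ minimizes $2u_1x_1+\ep u_1^2$. Hence $K^\ep_1=-1/\ep$, which diverges, contrary to \cite[Lemma 5]{SWL}.
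\end{example}

We therefore replace the limit by the \emph{constant term} of the Laurent expansion of $(K^\ep,v^\ep)$ at $\ep=0$. Under the hypotheses of \cite{SWL}, we prove that this term is an optimal closed-loop strategy, the last step $t=N-1$ included. This gives (B) in full, gives (A) whenever its limits exist, and supplies an optimal strategy when they do not. The limits do exist if the problem is solvable from every initial time.

The proof rests on one inequality. If $u$ is an optimal control with state $x$, and $u^\ep$ minimizes the penalized cost, then
\begin{equation}\label{key}
\|u-K^\ep x-v^\ep\|^2+\|u^\ep\|^2\le\|u\|^2 .
\end{equation}
Thus $u^\ep$ is bounded, and being rational in $\ep$ it converges. Its limit is optimal and can be put back into \eqref{key}, which yields the feedback representation. None of the tools listed above is needed, nor any pseudoinverse or range condition, and no result of the cited papers is used.

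The penalty method comes from \cite{SLY}, and \eqref{key} without its first term is \cite[(3.14)]{WSY}. Completing the square is classical. Rational dependence on a parameter and Laurent expansion are devices of Blackwell \cite{Blackwell} and of Miller and Veinott \cite{MV}, who applied them to the discount factor of a Markov decision process. What we add is to keep the first term of \eqref{key} and to take constant terms in it.

Section~\ref{sec:form} states the problem. Section~\ref{sec:pert} proves \eqref{key} and the convergence of $u^\ep$. Section~\ref{sec:main} deduces the main theorem, and Section~\ref{sec:ex} works out an example.

\emph{Notations:} A prime denotes transposition, and inequalities between symmetric matrices are in the semidefinite order. We fix a probability space with a filtration $\{\F_t\}_{t\ge-1}$. The space of square-integrable $\F_t$-measurable vectors of the relevant dimension is $L^2(\F_t)$. The admissible controls form the space $\U$ of all $u=(u_0,\dots,u_{N-1})$ with $\R^m$-valued $u_t\in L^2(\F_{t-1})$, normed by $\|u\|^2=\E\sum_{t=0}^{N-1}|u_t|^2$. We write $Kx+v$ for $(K_tx_t+v_t)_{0\le t<N}$. Limits in $\ep$ are taken as $\ep\downarrow0$, and in $L^2$ for random quantities.

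\section{Problem Formulation}\label{sec:form}

The state starts from $x_0\in\R^n$ and obeys
\begin{equation}\label{sys}
x_{t+1}=A_tx_t+B_tu_t+b_t+(C_tx_t+D_tu_t+\sigma_t)w_t
\end{equation}
for $0\le t<N$. The cost is
\begin{align}
J(x_0,u)=\E\Big(&\sum_{t=0}^{N-1}\big[x_t'Q_tx_t+2u_t'S_tx_t+u_t'R_tu_t\nonumber\\
&+2x_t'q_t+2u_t'\rho_t\big]+x_N'Hx_N+2x_N'g\Big).\label{cost}
\end{align}

\emph{Problem (SLQ).} Given $x_0$, minimize $J(x_0,\cdot)$ over $\U$.
\smallskip

The following assumptions hold throughout.

\begin{assumption}\label{A1}
The scalar noise $w_t$ is $\F_t$-measurable, with $\E[w_t|\F_{t-1}]=0$ and $\E[w_t^2|\F_{t-1}]=1$.
\end{assumption}

\begin{assumption}\label{A2}
All matrices in \eqref{sys}--\eqref{cost} are deterministic, and $Q_t,R_t,H$ are symmetric. Moreover, $b_t,\sigma_t,q_t,\rho_t\in L^2(\F_{t-1})$ and $g\in L^2(\F_{N-1})$.
\end{assumption}

This covers the setting of \cite{SWL}, whose computations use the white noise through the two identities of Assumption~\ref{A1}. The map $\xi\mapsto w_t\xi$ is an isometry of $L^2(\F_{t-1})$ into $L^2(\F_t)$, with bounded adjoint $\zeta\mapsto\E[w_t\zeta|\F_{t-1}]$. Hence $x_t\in L^2(\F_{t-1})$ depends continuously on $u$, and $J(x_0,\cdot)$ is finite and continuous on $\U$.

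We use the notions of solvability in \cite[Definitions 1--3]{SWL}.

\begin{definition}
Problem (SLQ) is \emph{open-loop solvable at $x_0$} if $J(x_0,\cdot)$ has a minimizer, called an optimal control. It is \emph{open-loop solvable} if this holds for all $x_0\in\R^n$.
\end{definition}

\begin{definition}
A \emph{closed-loop strategy} is a pair $(K,v)$, independent of $x_0$, with deterministic $K_0,\dots,K_{N-1}\in\R^{m\times n}$ and $v\in\U$. Its \emph{outcome} at $x_0$ is the control generated by \eqref{sys} and $u_t=K_tx_t+v_t$. For a \emph{weak closed-loop strategy}, square integrability of $(K_t,v_t)$ is demanded only for $t\le N-2$, but every outcome must lie in $\U$. A strategy of either class is \emph{optimal} if, at every $x_0$, no strategy of that class has a smaller cost. The problem is \emph{(weakly) closed-loop solvable} if an optimal (weak) closed-loop strategy exists.
\end{definition}

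\begin{remark}\label{rem:easy}
Every outcome lies in $\U$, and every $u\in\U$ is the outcome of $(0,u)$. So a strategy of either class is optimal exactly when its outcome is an optimal control at every $x_0$. Therefore closed-loop solvability implies weak closed-loop solvability, which implies open-loop solvability.
\end{remark}

\section{Open-Loop Solvability and the Perturbed Problem}\label{sec:pert}

For $\ep>0$ put
\[
J_\ep(x_0,u)=J(x_0,u)+\ep\|u\|^2 .
\]
We write the Riccati recursion of $J_\ep$ with the dependence on $\ep$ suppressed. Start from $P_N=H$ and $\eta_{N-1}=g$. For $t=N-1,\dots,0$ let
\begin{equation}\label{hats}
\begin{aligned}
\hat Q_t&=Q_t+A_t'P_{t+1}A_t+C_t'P_{t+1}C_t,\\
\hat S_t&=S_t+B_t'P_{t+1}A_t+D_t'P_{t+1}C_t,\\
\hat R_t&=R_t+\ep I+B_t'P_{t+1}B_t+D_t'P_{t+1}D_t,\\
\hat q_t&=q_t+A_t'P_{t+1}b_t+C_t'P_{t+1}\sigma_t\\
&\qquad+\E[(A_t+w_tC_t)'\eta_t|\F_{t-1}],\\
\hat\rho_t&=\rho_t+B_t'P_{t+1}b_t+D_t'P_{t+1}\sigma_t\\
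&\qquad+\E[(B_t+w_tD_t)'\eta_t|\F_{t-1}],
\end{aligned}
\end{equation}
and, provided $\hat R_t$ is invertible,
\begin{equation}\label{ric}
\begin{aligned}
K_t&=-\hat R_t^{-1}\hat S_t,&\quad P_t&=\hat Q_t+\hat S_t'K_t,\\
v_t&=-\hat R_t^{-1}\hat\rho_t,&\quad \eta_{t-1}&=\hat q_t+\hat S_t'v_t .
\end{aligned}
\end{equation}
Then $P_t$ is symmetric and $v_t,\eta_{t-1}\in L^2(\F_{t-1})$. Denote the resulting strategy by $(K^\ep,v^\ep)$ and its outcome at $x_0$ by $u^\ep$. This is the strategy of \cite[Theorem 3]{SWL}, after restoring the term $\ep I$ missing from the formula for $v^\ep$ printed there.

\begin{lemma}\label{lem:square}
Suppose that $J(x_0,\cdot)$ is bounded below, and let $\ep>0$. Then $\hat R_t\ge\ep I$ for all $t$, so $(K^\ep,v^\ep)$ is well defined. Every $u\in\U$, with state $x$, satisfies
\begin{equation}\label{gap}
J_\ep(x_0,u)-J_\ep(x_0,u^\ep)\ge\ep\|u-K^\ep x-v^\ep\|^2 .
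\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\ell_t$ be the bracket in \eqref{cost} plus $\ep|u_t|^2$, and put
\[
W_t=x_t'P_tx_t+2x_t'\eta_{t-1},\qquad e_t=u_t-K_tx_t-v_t .
\]
Thus $J_\ep(x_0,u)=\E(\sum_t\ell_t+W_N)$. Suppose that $P_{t+1}$ and $\eta_t$ are defined. For any $x_t,u_t\in L^2(\F_{t-1})$, substituting \eqref{sys} and using Assumption~\ref{A1} gives
\begin{align}
\E(\ell_t+W_{t+1})=\E\big[&u_t'\hat R_tu_t+2u_t'(\hat S_tx_t+\hat\rho_t)\nonumber\\
&+x_t'\hat Q_tx_t+2x_t'\hat q_t\big]+c_t,\label{expand}
\end{align}
where $c_t=\E[b_t'P_{t+1}b_t+\sigma_t'P_{t+1}\sigma_t+2(b_t+w_t\sigma_t)'\eta_t]$. If $\hat R_t$ is invertible, completing the square turns this into
\begin{equation}\label{step}
\E(\ell_t+W_{t+1}-W_t)=\E(e_t'\hat R_te_t)+d_t,
\end{equation}
where $d_t=c_t-\E(v_t'\hat R_tv_t)$ depends on neither the state nor the control.

We argue by backward induction. Assume $\hat R_s\ge\ep I$ for $t<s<N$. Given $a\in\R^m$, choose the control with $u_s=0$ for $s<t$, $u_t=a$, and $e_s=0$ for $s>t$. By \eqref{step},
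\[
J_\ep(x_0,u)=\E\sum_{s<t}\ell_s+\E(\ell_t+W_{t+1})+\sum_{s>t}d_s .
\]
The states $x_0,\dots,x_t$ do not depend on $a$. So by \eqref{expand} the right side is $a'\hat R_ta$ plus an affine function of $a$. On the other hand, $J_\ep(x_0,u)-\ep|a|^2\ge J(x_0,u)$ is bounded below in $a$. This forces $\hat R_t\ge\ep I$ and completes the induction.

Summing \eqref{step} now gives, for every $u\in\U$,
\[
J_\ep(x_0,u)=\E W_0+\sum_td_t+\E\sum_te_t'\hat R_te_t .
\]
The last sum is at least $\ep\|e\|^2$ and vanishes for $u=u^\ep$. This proves \eqref{gap}.
\end{IEEEproof}

Call a family $(f^\ep)_{\ep>0}$ in a normed space \emph{rational} if it is a finite sum $\sum_ir_i(\ep)\xi_i$, with fixed vectors $\xi_i$ and real rational functions $r_i$ having no pole in $(0,\infty)$. Expanding each $r_i$ at $0$ gives
\[
f^\ep=\ep^{-p}f_{-p}+\dots+\ep^{-1}f_{-1}+f_0+O(\ep)
\]
with uniquely determined coefficients. We call $f_0$ the \emph{constant term}. If $f^\ep$ is bounded near $0$, multiplying by $\ep^p,\dots,\ep$ in turn shows that $f_{-p}=\dots=f_{-1}=0$. Hence, for a rational family,
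\begin{equation}\label{nopole}
f^\ep\text{ bounded near }0\quad\Longrightarrow\quad f^\ep=f_0+O(\ep).
\end{equation}

\begin{lemma}\label{lem:rat}
If $J(x_0,\cdot)$ is bounded below, the families $K^\ep$, $v^\ep$ and $u^\ep$ are rational.
\end{lemma}

\begin{IEEEproof}
Rationality is preserved by sums, by multiplication by a rational matrix, and by fixed linear maps such as $\xi\mapsto w_t\xi$, $\zeta\mapsto\E[\zeta|\F_{t-1}]$ and $\zeta\mapsto\E[w_t\zeta|\F_{t-1}]$. By Cramer's rule it is also preserved by inverting a matrix that is nonsingular for all $\ep>0$, as $\hat R_t$ is. The recursions \eqref{hats}, \eqref{ric} and \eqref{sys} produce $K^\ep$, $v^\ep$ and $u^\ep$ by finitely many such operations.
\end{IEEEproof}

\begin{theorem}\label{thm:open}
Suppose that Problem (SLQ) is open-loop solvable at $x_0$. Then $u^\ep=u^*+O(\ep)$ in $\U$ for some optimal control $u^*$. If $x^*$ is the state of $u^*$, then
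\begin{equation}\label{frozen}
K^\ep x^*+v^\ep\longrightarrow u^*\quad\text{in }\U .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $u$ be any optimal control. Since $J(x_0,u)\le J(x_0,u^\ep)$, the left side of \eqref{gap} is at most $\ep(\|u\|^2-\|u^\ep\|^2)$. Dividing by $\ep$ gives \eqref{key}.

In particular $u^\ep$ is bounded. By Lemma~\ref{lem:rat} and \eqref{nopole}, $u^\ep=u^*+O(\ep)$ for some $u^*\in\U$. Letting $\ep\to0$ in $J_\ep(x_0,u^\ep)\le J_\ep(x_0,u)$ shows that $u^*$ is optimal. We may therefore take $u=u^*$ in \eqref{key}:
\[
\|u^*-K^\ep x^*-v^\ep\|^2\le\|u^*\|^2-\|u^\ep\|^2\longrightarrow0 .
\]
This is \eqref{frozen}.
\end{IEEEproof}

\section{Weak Closed-Loop Solvability}\label{sec:main}

The state in \eqref{frozen} does not depend on $\ep$. This allows us to take constant terms even when $K^\ep$ has a pole.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A2}, suppose that Problem (SLQ) is open-loop solvable. Let $(K^*,v^*)$ be the constant term of $(K^\ep,v^\ep)$.
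\begin{itemize}
\item[(1)] $(K^*,v^*)$ is an optimal closed-loop strategy, and hence an optimal weak closed-loop strategy. Its outcome at each $x_0$ is $\lim_{\ep\to0}u^\ep$.
\item[(2)] If $K^\ep_t$ is bounded near $\ep=0$ for a given $t$, in particular if it converges, then $(K^\ep_t,v^\ep_t)\to(K^*_t,v^*_t)$.
\end{itemize}
Consequently, open-loop, weak closed-loop and closed-loop solvability of Problem (SLQ) are equivalent.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:rat} the constant terms $K^*_t\in\R^{m\times n}$ and $v^*\in\U$ exist. They do not depend on $x_0$, which does not occur in \eqref{hats}--\eqref{ric}.

Fix $x_0$, and take $u^*$ and $x^*$ from Theorem~\ref{thm:open}. The rational family $K^\ep x^*+v^\ep$ has constant term $K^*x^*+v^*$, and it converges to $u^*$ by \eqref{frozen}. So \eqref{nopole} gives
\[
u^*=K^*x^*+v^* .
\]
Thus the optimal control $u^*$ is the outcome of $(K^*,v^*)$ at $x_0$. By Remark~\ref{rem:easy}, this proves (1) and the equivalence.

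If $K^\ep_t$ is bounded near $0$, then $K^\ep_t\to K^*_t$ by \eqref{nopole}. Then \eqref{frozen} gives $v^\ep_t\to u^*_t-K^*_tx^*_t=v^*_t$, which proves (2).
\end{IEEEproof}

Theorem~\ref{thm:main} contains (B). It also contains (A) whenever the limits for $t\le N-2$ exist, because by (2) they are then the components of the optimal strategy $(K^*,v^*)$.

It remains to relate the existence of the limits to the stronger notion of solvability used in \cite{WSY}. The problem \emph{restarted at $s$} has a prescribed state $x_s=z\in\R^n$, the same filtration, and the cost \eqref{cost} summed from $t=s$.

\begin{corollary}\label{cor}
Suppose that Problem (SLQ) is open-loop solvable. Then $(K^\ep_t,v^\ep_t)\to(K^*_t,v^*_t)$ for all $0\le t<N$ if and only if the problem restarted at $s$ is open-loop solvable for all $0\le s<N$.
\end{corollary}

\begin{IEEEproof}
The problem restarted at $s$ satisfies our assumptions and has the same $(K^\ep_t,v^\ep_t)$ for $t\ge s$. If it is open-loop solvable, Theorem~\ref{thm:open} shows that its first penalized control $K^\ep_sz+v^\ep_s$ converges for every $z$. Subtracting the case $z=0$ shows that $K^\ep_s$ converges, and Theorem~\ref{thm:main}(2) applies.

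Conversely, suppose that $(K^\ep,v^\ep)$ converges. By forward induction in \eqref{sys}, so does its outcome from $x_s=z$. Summing \eqref{step} over $t\ge s$ shows that this outcome minimizes the restarted penalized cost. By continuity its limit minimizes the restarted cost.
\end{IEEEproof}

\section{Numerical Example}\label{sec:ex}

Let $N=3$, let the control be scalar, and write $x_t=(y_t,z_t)'$. Consider
\begin{gather*}
y_{t+1}=y_t+u_t,\qquad z_{t+1}=0,\\
J(x_0,u)=\E(y_3^2+2u_1z_1).
\end{gather*}
Since $z_1=0$, every control with $u_0+u_1+u_2=-y_0$ is optimal. So the problem is open-loop solvable.

Only the upper left entry of $P_{t+1}$ enters \eqref{hats}, and it equals $\ep/(2-t+\ep)$. From \eqref{ric} we get $v^\ep=0$ and
\begin{gather*}
K^\ep_0=-\Big(\frac1{3+\ep},\,0\Big),\qquad
K^\ep_2=-\Big(\frac1{1+\ep},\,0\Big),\\
K^\ep_1=-\Big(\frac1{2+\ep},\ \frac1{2\ep}+\frac1{2(2+\ep)}\Big).
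\end{gather*}
The gain $K^\ep_1$ diverges. The proof of \cite[Lemma 5]{SWL} fails here because it inverts the mean closed-loop transition matrix, whose second row is zero after one step. The constant terms are
\[
K^*_0=-(\tfrac13,0),\quad K^*_1=-(\tfrac12,\tfrac14),\quad K^*_2=-(1,0).
\]
Their outcome is $u^*_0=u^*_1=u^*_2=-y_0/3$. It is optimal and is the limit of $u^\ep_t=-y_0/(3+\ep)$, in agreement with Theorem~\ref{thm:main}.

For comparison, put $\ep=0$ in \eqref{hats} and use the Moore--Penrose inverse in \eqref{ric}. This gives $K_0=K_1=0$ and $K_2=-(1,0)$, with outcome $(0,0,-y_0)$. So optimality of the Moore--Penrose feedback is a different statement from (A).

\begin{remark}
Two problems are offered in \cite{SWL} as open-loop but not closed-loop solvable, which Theorem~\ref{thm:main} rules out. In fact neither is open-loop solvable. In \cite[Example 1]{SWL},
\[
x_{t+1}=x_t+u_t+w_tu_t,\quad J=\E(x_2^2-2u_0^2-2u_1^2),
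\]
take $u=(0,c)$. In \cite[Section V]{SWL},
\[
x_{t+1}=(x_t+u_t)w_t,\quad J=\E(x_2^2-u_0^2-u_1^2),
\]
take $u=(0,cw_0)$. In both cases $J=x_0^2+2cx_0$, which is unbounded below in $c\in\R$ when $x_0\ne0$.
\end{remark}

\section{Conclusion}

For the finite-horizon discrete-time problem under Assumptions~\ref{A1} and~\ref{A2}, open-loop, weak closed-loop and closed-loop solvability coincide. The proof needs one completion of squares and the fact that a bounded rational family has no pole. When the problem is solvable, the penalized feedback may diverge, but its constant term is an optimal closed-loop strategy. The feedback converges at every step exactly when the problem is solvable from every initial time and state.

\end{document}
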